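# A short proof of an ISS-type bound for a class of adaptive optimal identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of Bako's error bound, of input-to-state stability (ISS) type, for identifiers that minimize an exponentially discounted cost. The losses are assumed to be continuous, positive definite and symmetric and to obey a generalized triangle inequality. The regressors are assumed to be persistently exciting. The proof uses only the latest excitation window and needs no auxiliary lemma. Under these assumptions, the gain in the bound can be chosen independently of the trajectory if and only if the loss on the prior estimate is radially unbounded.

## 1 Introduction

An adaptive identifier revises its estimate of a parameter whenever a new measurement arrives. One way to design it is to minimize, at each time, a sum of losses in which old data are discounted. Quadratic losses give recursive least squares (RLS) with forgetting, which converges exponentially for noise-free, persistently exciting data [4]. An ISS bound for RLS can be derived from its update equations [3, Theorem 1]. For other losses such equations are usually unavailable. Bako [2, Theorem 5] nevertheless obtained an ISS-type bound for a class that includes nonsmooth and nonconvex losses.

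The purpose of this note is to simplify the proof of that theorem. The argument in [2], the only one we know at this level of generality, bounds an auxiliary function of the error that involves the whole regressor history. A separate lemma then bounds this function from below, uniformly in time. Following [1], it divides the time index by the excitation horizon $T$, cuts the history into blocks, estimates each block and sums a geometric series. We dispense with the auxiliary function and the lemma by keeping only the last $T$ terms of the cost. This also improves the factor $\lambda^{2T-1}$ in the gain to $\lambda^{T-1}$, where $\lambda$ is the forgetting factor.

The individual ingredients are not new. From [2] we retain the comparison with the true parameter through a triangle inequality, and the use of the prior before time $T$. A similar comparison appears in full information estimation [7, Proposition 7]. The rescaling to the unit sphere at the end of our proof comes from [6, Lemma 2] and [2, Lemma 1]. Bounding discounted sums through excitation windows is familiar from the analysis of RLS [4].

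One point of interpretation needs care. The statement of [2, Theorem 5] puts no homogeneity condition on the loss attached to the prior. Its proof uses one, and produces a gain common to all trajectories. Theorem 1 below covers both the result as stated and this uniform version. Proposition 2 determines exactly when a common gain exists under the stated assumptions.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb R_+=[0,\infty)$, and fix a norm $\|\cdot\|$ on $\mathbb R^n$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\mathbb R_+\to\mathbb R_+$ that vanish at zero. It is closed under inversion, multiplication by a positive constant, and the pointwise minimum of two functions. Empty sums are zero.

## 2 Estimation setting

The setting is that of [2]. Scalar outputs $y_t$ are related to regressors $x_t\in\mathbb R^n$ by

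$$
y_t=x_t^\top\theta^\circ+v_t, \tag{1}
$$

with unknown parameter $\theta^\circ\in\mathbb R^n$ and noise $v_t\in\mathbb R$. Given a prior estimate $\hat\theta_0$, a factor $\lambda\in(0,1)$ and losses $\psi:\mathbb R\to\mathbb R_+$ and $\psi_0:\mathbb R^n\to\mathbb R_+$, the identifier selects

$$
\hat\theta_t\in\operatorname*{arg\,min}_{\theta\in\mathbb R^n}V_t(\theta),\qquad t\in\mathbb N, \tag{2}
$$

where

$$
V_t(\theta)=\sum_{k=1}^t\lambda^{t-k}\psi(y_k-x_k^\top\theta)+\lambda^t\psi_0(\theta-\hat\theta_0). \tag{3}
$$

As in [2, Theorem 5], a sequence satisfying (2) is taken as given, and it need not be unique.

We keep the labels of [2] for the following properties of a loss $\ell$.

- **A1** (positive definiteness). $\ell(a)=0$ if and only if $a=0$.
- **A2** (symmetry). $\ell(-a)=\ell(a)$ for all $a$.
- **A3** (generalized triangle inequality). For some $\alpha_\ell>0$, $\ \ell(a-b)+\ell(b)\ge\alpha_\ell\,\ell(a)$ for all $a,b$.
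- **A4** (generalized homogeneity). For some $f_\ell\in\mathcal K_\infty$, $\ \ell(a)\ge f_\ell(1/|r|)\,\ell(ra)$ for all $a$ and all real $r\ne0$.

## 3 Convergence analysis

The regressors enter the analysis only through the following condition.

**Definition 1.** We call $\{x_t\}$ *persistently exciting* (PE) for $\psi$ if, for some integer $T\ge1$ and some $\alpha\in\mathcal K_\infty$,

$$
\sum_{k=s+1}^{s+T}\psi(x_k^\top\theta)\ge\alpha(\|\theta\|)\qquad\forall (s,\theta)\in\mathbb N\times\mathbb R^n. \tag{4}
$$

The definition in [2] also asks for an upper bound on this sum and for $\psi$ to satisfy A4. We use neither, so every sequence that is PE in the sense of [2] is covered.

**Theorem 1.** *Let $\psi$ and $\psi_0$ be continuous and satisfy A1–A3, let $\{x_t\}$ satisfy (4), and let $\{\hat\theta_t\}$ satisfy (2). Then there is $\xi\in\mathcal K_\infty$ such that, for all $t\in\mathbb N$,*

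$$
\|\hat\theta_t-\theta^\circ\|\le\xi^{-1}\Big[2\lambda^t\psi_0(\hat\theta_0-\theta^\circ)+2\sum_{k=1}^t\lambda^{t-k}\psi(v_k)\Big]. \tag{5}
$$

*The gain $\xi$ can be taken of the form*

$$
\xi(r)=\lambda^{T-1}\min\{\alpha_\psi\,\alpha(r),\ \alpha_{\psi_0}\,\rho(r)\}, \tag{6}
$$

*where $\rho\in\mathcal K_\infty$ may depend on the first $T$ estimation errors.*

*If $\psi_0$ also satisfies A4, one can take $\rho=Df_{\psi_0}$ with $D=\min_{\|u\|=1}\psi_0(u)$. In that case $\xi$ is independent of $\theta^\circ$, $\hat\theta_0$, the noise and the choice of minimizers.*

**Proof.** Put $\eta_t=\hat\theta_t-\theta^\circ$. By (1) and A2, the bracket in (5) equals $2V_t(\theta^\circ)$. Since $y_k-x_k^\top\hat\theta_t=v_k-x_k^\top\eta_t$ and $\hat\theta_t-\hat\theta_0=\eta_t-\eta_0$, properties A2 and A3 give

$$
\psi(y_k-x_k^\top\hat\theta_t)+\psi(v_k)\ge\alpha_\psi\,\psi(x_k^\top\eta_t),\qquad 1\le k\le t, \tag{7a}
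$$

$$
\psi_0(\hat\theta_t-\hat\theta_0)+\psi_0(\eta_0)\ge\alpha_{\psi_0}\,\psi_0(\eta_t). \tag{7b}
$$

The left-hand sides are nonnegative. Weighted by $\lambda^{t-k}$ and $\lambda^t$ respectively, they add up to $V_t(\hat\theta_t)+V_t(\theta^\circ)$, which is at most $2V_t(\theta^\circ)$ by (2).

If $t\ge T$, keep only the terms (7a) with $t-T<k\le t$, and apply (4) with $s=t-T$. If $t<T$, keep only (7b). Every retained weight is at least $\lambda^{T-1}$, so

$$
2V_t(\theta^\circ)\ge
\begin{cases}
\lambda^{T-1}\alpha_\psi\,\alpha(\|\eta_t\|), & t\ge T,\\[2pt]
\lambda^{T-1}\alpha_{\psi_0}\,\psi_0(\eta_t), & t<T.
\end{cases} \tag{8}
$$

Hence (5) holds with the gain (6) for any $\rho\in\mathcal K_\infty$ such that

$$
\rho(\|\eta_t\|)\le\psi_0(\eta_t),\qquad t=0,\dots,T-1. \tag{9}
$$

By A1, these finitely many conditions are met by $\rho(r)=cr$ with $c>0$ small enough.

If $\psi_0$ satisfies A4, then $\psi_0(\eta)\ge f_{\psi_0}(\|\eta\|)\,\psi_0(\eta/\|\eta\|)\ge Df_{\psi_0}(\|\eta\|)$ for every $\eta\ne0$. Here $D>0$ by A1, continuity and compactness of the unit sphere. Thus $\rho=Df_{\psi_0}$ belongs to $\mathcal K_\infty$ and satisfies (9) on every trajectory. $\square$

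This completes the proof of [2, Theorem 5] in both its stated and its uniform form. Under A4, the gain constructed in [2] is

$$
\min\{\lambda^{2T-1}\alpha_\psi\,\alpha,\ \lambda^{T-1}\alpha_{\psi_0}Df_{\psi_0}\}.
$$

It is nowhere larger than (6), so the shorter argument gives an error bound at least as tight.

The next result shows that the dependence on the trajectory allowed in the first part of Theorem 1 cannot be removed in general. Fix $\lambda$, the losses and the regressors. Call $\xi\in\mathcal K_\infty$ a *common gain* if (5) holds at all times for every $\theta^\circ$, $\hat\theta_0$ and $\{v_t\}$, and for every sequence satisfying (2).

**Proposition 2.** *Let $\psi$ and $\psi_0$ be continuous and satisfy A1–A3, and let (4) hold. A common gain exists if and only if $\psi_0(\theta)\to\infty$ as $\|\theta\|\to\infty$.*

**Proof.** Suppose that $\xi$ is a common gain. Given $\theta$, take $\theta^\circ=0$, $\hat\theta_0=\theta$ and $v_k=x_k^\top\theta$. Then $V_t(\theta)=0$ for all $t$, so the constant sequence $\hat\theta_t=\theta$ satisfies (2). At $t=0$, (5) gives $\xi(\|\theta\|)\le2\psi_0(\theta)$. Hence $\psi_0$ is radially unbounded.

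For the converse, by (9) it suffices to find $\rho\in\mathcal K_\infty$ with $\rho(\|\theta\|)\le\psi_0(\theta)$ for all $\theta$. Its existence is standard [5, Lemma 4.3], and we include a construction. The function $m(s)=\min_{\|\theta\|\ge s}\psi_0(\theta)$ is nondecreasing, unbounded, and positive for $s>0$. Set

$$
\rho(r)=\frac1{1+r}\int_0^r m(s)\,ds .
$$

Then $\rho$ is continuous, $\rho(0)=0$, and for $r>0$,

$$
0<\frac{r\,m(r/2)}{2(1+r)}\le\rho(r)<m(r).
$$

So $\rho$ is unbounded and $\rho(\|\theta\|)\le\psi_0(\theta)$. It is strictly increasing because, for $r'>r>0$,

$$
(1+r')\rho(r')\ge(1+r)\rho(r)+(r'-r)m(r)>(1+r')\rho(r).\qquad\square
$$

The obstruction concerns only the times $t<T$. In particular, the asymptotic bound of [2, Corollary 6] holds with an explicit gain that does not involve $\psi_0$.

**Corollary 3.** *Let $\psi$ and $\psi_0$ be continuous and satisfy A1–A3, let (4) hold, and let $\{v_t\}$ be bounded. Every sequence satisfying (2) obeys*

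$$
\limsup_{t\to\infty}\|\hat\theta_t-\theta^\circ\|\le\alpha^{-1}\Big(\frac{2\sup_k\psi(v_k)}{\alpha_\psi\,\lambda^{T-1}(1-\lambda)}\Big).
$$

**Proof.** Insert $V_t(\theta^\circ)\le\lambda^t\psi_0(\eta_0)+(1-\lambda)^{-1}\sup_k\psi(v_k)$ in the first line of (8), and let $t\to\infty$. $\square$

**Example 1.** Without A4, the gain may have to depend on the choice of minimizers even when the data and the prior are fixed. On Euclidean $\mathbb R^2$, take $\psi(e)=e^2$ and $\psi_0(\theta)=\min\{\|\theta\|,1\}$. Both are continuous and satisfy A1–A3. Let $x_k=(1,0)^\top$ for odd $k$ and $x_k=(0,1)^\top$ for even $k$. With $T=2$ the sum in (4) equals $\|\theta\|^2$, so the regressors are also PE in the sense of [2].

Choose $\theta^\circ=0$, zero noise and $\hat\theta_0=(2,0)^\top$. For $\theta=(a,b)^\top$, we have $V_1(\theta)=a^2+\lambda$ if $|a|\le1$, and $V_1(\theta)>1$ otherwise. Every point $(0,b)^\top$ therefore minimizes $V_1$. Each such choice extends to a sequence satisfying (2), since $V_t$ is continuous and radially unbounded for $t\ge2$. At $t=1$, (5) reads $|b|\le\xi^{-1}(2\lambda)$, which no single $\xi$ satisfies for all $b$.

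**Example 2.** The exponent $T-1$ in (6) cannot be lowered. Take $n=1$ and $\psi=\psi_0=|\cdot|$. Let $x_k=1$ if $k\equiv1\pmod T$ and $x_k=0$ otherwise. Then we may take $\alpha_\psi=\alpha_{\psi_0}=D=1$ and $\alpha(r)=f_{\psi_0}(r)=r$, so Theorem 1 gives the common gain $\lambda^{T-1}r$.

Now let $\theta^\circ=\hat\theta_0=0$, $v_1=r>0$ and $v_k=0$ for $k>1$. The cost $V_T(\theta)=\lambda^{T-1}(|r-\theta|+\lambda|\theta|)$ has the unique minimizer $\hat\theta_T=r$. By (5), every common gain satisfies $\xi(r)\le2\lambda^{T-1}r$. In this example, (6) is thus within a factor of two of the best possible gain, for all $\lambda$ and $T$.

## 4 Conclusion

For continuous losses satisfying A1–A3 and persistently exciting regressors, the error bound of [2] follows from one comparison of costs and one excitation window, with the prior covering the first $T$ instants. Under these assumptions, a gain valid for all trajectories exists exactly when the prior loss is radially unbounded. When that loss satisfies A4, the proof gives such a gain explicitly, and the resulting bound is at least as tight as the original one.
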